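# Data Stream Clustering With Limited Memory: A Short Proof of the Deterministic Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Lebeau, Couillet & Chatelain (2022) obtained the limiting spectral distribution of a Gram matrix masked by a circulant band, together with a deterministic equivalent of its resolvent. This article gives a short proof of their theorem. We let the matrix act on vectors of low-degree polynomials in the noise and split the data in two with a conditional expectation. One elementary lemma then reduces the problem to a few lines of algebra, in which signal and noise are treated together. The only probabilistic inequalities quoted are Gaussian hypercontractivity and the Poincaré inequality, and no result of random matrix theory is used. The argument also removes the original restriction on the distance from the spectral parameter to the limiting support.

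## 1. Introduction

A learner that stores only $L$ points of a data stream can compare each point only with its neighbors in time. Its Gram matrix is therefore banded, and the success of spectral clustering depends on how banding changes the spectrum. The unmasked matrix goes back to Marčenko & Pastur (1967). Jurczak (2015) studied banded sample covariance matrices by the method of moments, and Couillet et al. (2021) analyzed clustering under random masks.

For data streams, the central result is Theorem 3.1 of Lebeau et al. (2022). Their proof, the only one we know, has four stages. Gaussian integration by parts first gives three expansions of the resolvent entries. An auxiliary $n\times n$ system of nonlinear equations then settles the case of pure noise. Two comparison estimates bring in the signal. Finally, a recursion over the powers of the mask is summed, and the convergence of this series keeps the spectral parameter at a distance from the support.

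Our point of view comes from free probability, where limiting laws are realized by creation and annihilation operators (Voiculescu et al., 1992). Haagerup (1997) and Lehner (1999) used such operators to compute resolvents and norms. From that approach we borrow the idea of fixing the value of the Stieltjes transform first and deducing the spectral parameter. The closest work in method is that of Bandeira et al. (2026), who derive matrix concentration inequalities by treating a random matrix as an operator on polynomials. We use the same viewpoint, with an annihilation operator adapted to the columns of the data, to compute a resolvent. No theorem from these works is needed.

The contributions are as follows:

- a single lemma on masks (Lemma A.4) and a single estimate (Proposition B.1) replace the four stages above;
- the fixed-point equation comes out of the proof, with no prior study of existence, uniqueness or stability;
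- the deterministic equivalent is proved at every point that is not a limit of eigenvalues, as anticipated in Remark B.12 of Lebeau et al. (2022).

Section 2 sets up the model, Section 3 states the theorem and Section 4 concludes.

**Proofs.** Appendix A contains the tools and Appendix B proves the theorem.

## 2. Model and problem setting

### 2.1. General framework

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\odot$ for the entrywise product.

**Assumption 2.1** (Growth rates). As $n\to\infty$, $p/n\to c\in(0,\infty)$ and $(2L-1)/n\to\varepsilon>0$, with $L\le n$.

**Assumption 2.2** (Signal plus noise). The data matrix is $\mathbf X=\mathbf P+\mathbf Z\in\mathbb R^{p\times n}$, with columns $\mathbf x_i=\mathbf p_i+\mathbf z_i$. The entries of $\mathbf Z$ are independent $\mathcal N(0,1)$ variables, $\mathbf P$ is deterministic, and $\max_i\|\mathbf p_i\|=O(1)$.

*Remark 2.3.* Lebeau et al. (2022) take $\mathbf P=\mathbf M\mathbf J^\top$, where $\mathbf M$ is a bounded matrix of centroids and $\mathbf J$ encodes the labels. Conditionally on the labels, this is a special case of Assumption 2.2.

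### 2.2. The circulant mask

Let $\mathbf C=[\mathbf 1_{|i-j|<L}+\mathbf 1_{|i-j|>n-L}]_{i,j}$. The kernel matrix, denoted $\tilde{\mathbf K}_L$ by Lebeau et al., and its resolvent are
$$\mathbf K=\mathbf X^\top\mathbf X\odot\mathbf B,\qquad \mathbf Q(z)=(\mathbf K-z\mathbf I)^{-1},\qquad\text{where }\mathbf B=\mathbf C/p .$$
The Fourier matrix $\mathbf F$ diagonalizes the mask: $\mathbf C=\mathbf F\boldsymbol\Psi\mathbf F^*$, where $\boldsymbol\Psi$ has diagonal entries
$$\psi_k=\frac{\sin((2L-1)\pi k/n)}{\sin(\pi k/n)},\qquad k\in\mathbb Z/n\mathbb Z,\qquad \psi_0=2L-1 .$$
Set $b_k=\psi_k/p$ for $-n/2<k\le n/2$, and $b_k=0$ for all other integers $k$. Since $|b_k|\le n/(2p|k|)$, dominated convergence gives
$$(b_k)\to(\beta_k)\ \text{ in }\ell^2(\mathbb Z),\qquad \beta_k=\frac{\sin(\pi\varepsilon k)}{\pi ck},\quad\beta_0=\frac\varepsilon c. \tag{1}$$

## 3. Main result

The notation $\mathbf Q\leftrightarrow\bar{\mathbf Q}$ means that $\frac1n\operatorname{tr}\mathbf W(\mathbf Q-\bar{\mathbf Q})\to0$ and $\mathbf a^*(\mathbf Q-\bar{\mathbf Q})\mathbf b\to0$ almost surely, for all deterministic sequences of matrices $\mathbf W$ and vectors $\mathbf a,\mathbf b$ of unit norm.

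**Theorem 3.1** (Deterministic equivalent). *Under Assumptions 2.1 and 2.2, the following hold.*

1. *Almost surely, the empirical spectral distribution of $\mathbf K$ converges weakly to a deterministic probability measure $\mu$. For all $z\in\mathbb C\setminus\operatorname{supp}\mu$, its Stieltjes transform $m(z)=\int(t-z)^{-1}\mu(\mathrm dt)$ satisfies*
$$1+zm(z)=\lim_{n\to\infty}\frac pn\sum_{k=0}^{n-1}\frac{m(z)\psi_k/p}{1+m(z)\psi_k/p}. \tag{2}$$

2. *Call $z\notin\operatorname{supp}\mu$ regular if, for large $n$, the matrix*
$$\bar{\mathbf Q}(z)=m(z)\big(\mathbf I+\mathbf P^\top\mathbf P\odot\mathbf F\boldsymbol\Lambda(z)\mathbf F^*\big)^{-1},\qquad \boldsymbol\Lambda(z)=m(z)\tfrac{\boldsymbol\Psi}p\big(\mathbf I+m(z)\tfrac{\boldsymbol\Psi}p\big)^{-1},$$
*exists and has bounded norm. At every regular point, $\limsup_n\|\mathbf Q(z)\|<\infty$ almost surely and*
$$\mathbf Q(z)\leftrightarrow\bar{\mathbf Q}(z).$$

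3. *Every nonreal $z$ is regular. A real $z\notin\operatorname{supp}\mu$ is regular unless $\liminf_n\operatorname{dist}(z,\operatorname{sp}\mathbf K)=0$ almost surely.*

*Proof.* See Appendix B. □

*Remark 3.2* (Link with the original statement). Lebeau et al. (2022) state the equivalence for $\operatorname{dist}(z,\operatorname{supp}\mu)>(2L-1)/p$. Their detailed statement, Theorem B.8, also excludes the limit points of $\operatorname{sp}\mathbf K$. Some such exclusion is necessary, because $\bar{\mathbf Q}$ has poles at the spikes. Theorem 3.1 keeps this exclusion and needs no distance condition. They write (2) without the limit, although the sum depends on $n$. Remark B.3 shows that an exact root of the finite-$n$ equation may be used in place of $m(z)$.

## 4. Concluding remarks

The proof uses three properties of the mask $\mathbf B$: it is symmetric and circulant, its entries are $O(1/n)$ with diagonal $1/p$, and its eigenvalues converge in $\ell^2$. Neither the rank of the signal nor the law of the labels plays a role. Items 2 and 3 also identify the limit points of eigenvalues outside the support: they are exactly the points where $\bar{\mathbf Q}$ fails to stay bounded. Like the original theorem, our result concerns the circulant mask and makes no claim about the Toeplitz one.

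## References

Bandeira, A. S., Kunisky, D., Nizić-Nikolac, P., Pesenti, L., and Wang, R. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Couillet, R., Chatelain, F., and Le Bihan, N. Two-way kernel matrix puncturing: towards resource-efficient PCA and spectral clustering. arXiv:2102.12293, 2021.

Efron, B. and Stein, C. The jackknife estimate of variance. *The Annals of Statistics*, 9(3):586–596, 1981.

Haagerup, U. On Voiculescu's R- and S-transforms for free non-commuting random variables. *Fields Institute Communications*, 12:127–148, 1997.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Jurczak, K. Weak convergence of the empirical spectral distribution of ultra-high-dimensional banded sample covariance matrices. arXiv:1508.01101, 2015.

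Lebeau, H., Couillet, R., and Chatelain, F. A random matrix analysis of data stream clustering: coping with limited memory resources. In *ICML*, PMLR 162:12253–12281, 2022.

Lehner, F. Computing norms of free operators with matrix coefficients. *American Journal of Mathematics*, 121(3):453–486, 1999.

Marčenko, V. A. and Pastur, L. A. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1(4):457–483, 1967.

Nualart, D. *The Malliavin Calculus and Related Topics*. Springer, 2nd edition, 2006.

Voiculescu, D., Dykema, K., and Nica, A. *Free Random Variables*. American Mathematical Society, 1992.

## A. Toolbox

For random scalars, vectors or matrices, write $\|u\|_q=(\mathbb E\|u\|^q)^{1/q}$. For random vectors, write $\langle v,u\rangle=\mathbb E[v^*u]$.

### A.1. Two standard inequalities

Let $f$ be a complex polynomial of degree at most $d$ in the entries of $\mathbf Z$.

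**Proposition A.1** (Hypercontractivity; Janson, 1997, Chapter 5). *For $q\ge2$, $\|f\|_q\le(q-1)^{d/2}\|f\|_2$.*

**Proposition A.2** (Poincaré inequality; Boucheron et al., 2013, Theorem 3.20). *$\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.*

For any random variable $h$ and $d\ge1$, Hölder's inequality and Proposition A.1 give
$$\|hf\|_2\le\|h\|_{2d+2}\,\|f\|_{2+2/d}\le e\,\|h\|_{2d+2}\,\|f\|_2. \tag{3}$$
We shall use three multipliers $h$. Uniformly in $i,j$ and $q\ge2$,
$$\|\mathbf p_i^\top\mathbf z_j\|_q=O(q),\qquad\|\mathbf z_i^\top\mathbf z_j-p\delta_{ij}\|_q=O(q\sqrt n),\qquad\|\mathbf X\|_q=O(qn^{3/4}). \tag{4}$$
The first two bounds follow from Proposition A.1. The third follows from them and from $\|\mathbf X\|^4\le\sum_{i,j}(\mathbf x_i^\top\mathbf x_j)^2$.

Let $\mathbb E_i$ denote integration over the column $\mathbf z_i$ alone, and let $\Delta_i=1-\mathbb E_i$. These are commuting orthogonal projections, as in Efron & Stein (1981). Expand $f$ in products of Hermite polynomials. Then $\Delta_i$ keeps the products that involve $\mathbf z_i$, and each product involves at most $d$ columns. Hence
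$$\sum_{i=1}^n\|\Delta_if\|_2^2\le d\,\|f\|_2^2. \tag{5}$$

### A.2. Operators on low-degree polynomials

A *test vector* is a sequence, indexed by $n$, of random vectors $u$ with $\|u\|_2=O(1)$ whose entries are polynomials in $\mathbf Z$ of degree $O(\log n)$. Every operator $\mathsf M$ below, as well as its adjoint, raises degrees by a bounded amount. Define
$$\|\mathsf M\|_\circ=\sup_u\limsup_n\|\mathsf Mu\|_2=\sup_{u,v}\limsup_n|\langle v,\mathsf Mu\rangle|,$$
where $u,v$ range over test vectors with $\|u\|_2=\|v\|_2=1$. Write $\mathsf M\approx\mathsf M'$ if $\|\mathsf M-\mathsf M'\|_\circ=0$.

The usual rules for operator norms follow from these two expressions. The seminorm is submultiplicative where finite, and $\|\mathsf M^*\|_\circ^2=\|\mathsf M\|_\circ^2=\|\mathsf M^*\mathsf M\|_\circ$. For self-adjoint $\mathsf M$, one may take $v=u$. A random matrix acts by multiplication.

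**Lemma A.3.** *Let $\mathbf G$ be a Hermitian $n\times n$ matrix whose entries are polynomials in $\mathbf Z$ of bounded degree, with $\|\mathbf G\|_\circ<\infty$. Then $\limsup_n\|\mathbf G\|\le\|\mathbf G\|_\circ$ almost surely, and $\|\mathbf G\|_q=O(1)$ for each fixed $q$.*

*Proof.* Fix $\theta'>\theta>\|\mathbf G\|_\circ$ and $t>0$, and let $k=\lceil t\log n\rceil$. For large $n$, we have $\|\mathbf Gu\|_2\le\theta\|u\|_2$ for all $u$ of degree at most $k\deg\mathbf G$. Therefore
$$\mathbb E\|\mathbf G\|^{2k}\le\sum_{i=1}^n\|\mathbf G^k\mathbf e_i\|_2^2\le n\theta^{2k}.$$
This bounds the moments. It also gives $\mathbb P(\|\mathbf G\|>\theta')\le n(\theta/\theta')^{2k}$, which is summable if $t$ is large. □

### A.3. Masking identities

Define three operators that send a random vector $u\in\mathbb C^n$ to a random vector made of $n$ blocks in $\mathbb C^p$:
$$(\mathsf Yu)_i=\mathbf x_iu_i,\qquad(\mathsf Au)_i=\mathbb E_i[\mathbf z_iu_i],\qquad(\mathsf Vu)_i=\mathbf p_iu_i+\Delta_i(\mathbf z_iu_i).$$
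An $n\times n$ matrix $\mathbf S$ acts on blocks by $(\hat{\mathbf S}y)_i=\sum_jS_{ij}y_j$. With this notation,
$$\mathbf K=\mathsf Y^*\hat{\mathbf B}\mathsf Y,\qquad\mathsf Y=\mathsf A+\mathsf V.$$
The adjoint of $\mathsf A$ is given by $(\mathsf A^*y)_i=\mathbf z_i^\top\mathbb E_iy_i$. Thus $\mathbb E[\mathsf A^*y]=0$ and $(\mathsf A\mathsf A^*y)_i=\mathbb E_iy_i$. In particular, $\mathsf A$ is a contraction. It vanishes on deterministic vectors.

Call a deterministic $n\times n$ matrix *flat* if its entries are uniformly $O(1/n)$. A flat matrix has bounded Frobenius norm. If $\mathbf S$ is flat, so are $\mathbf S^*$, $\mathbf S^*\mathbf S$ and $\mathbf P^\top\mathbf P\odot\mathbf S$.

**Lemma A.4.** *If $\mathbf S$ is flat, then*

- *(a)* $\ \mathsf V^*\hat{\mathbf S}\mathsf V\approx(p\mathbf I+\mathbf P^\top\mathbf P)\odot\mathbf S$,
- *(b)* $\ \mathsf A\mathsf A^*\hat{\mathbf S}\mathsf Y\approx\hat{\mathbf S}\mathsf Y$,
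- *(c)* $\ \mathsf A\mathbf S\approx0$.

*Proof.* Let $u,v$ be unit test vectors, and let $\lesssim$ hide constants and powers of $\log n$. By (5), $\sum_{i,j}\|\Delta_iu_j\|_2^2\lesssim1$, and likewise for $v$.

(a) Pairing the difference of the two sides with $v$ and $u$ gives $\sum_{i,j}S_{ij}(g_{ij}+h_{ij})$, where
$$\begin{aligned}g_{ij}&=\langle\Delta_jv_i,(\mathbf p_i^\top\mathbf z_j)u_j\rangle+\langle(\mathbf p_j^\top\mathbf z_i)v_i,\Delta_iu_j\rangle,\\ h_{ij}&=\langle\Delta_i(\mathbf z_iv_i),\Delta_j(\mathbf z_ju_j)\rangle-p\delta_{ij}\langle v_i,u_j\rangle.\end{aligned}$$
For $i\ne j$, exchange the two projections, in analogy with the isometry formula for the Skorokhod integral (Nualart, 2006):
$$h_{ij}=\langle\Delta_j(\mathbf z_iv_i),\Delta_i(\mathbf z_ju_j)\rangle=\langle\Delta_jv_i,(\mathbf z_i^\top\mathbf z_j)\Delta_iu_j\rangle.$$
On the diagonal,
$$h_{ii}=\langle v_i,(\mathbf z_i^\top\mathbf z_i-p)u_i\rangle-\langle(\mathsf Av)_i,(\mathsf Au)_i\rangle.$$
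Now (3), (4) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_{i,j}|g_{ij}|&\lesssim\sum_{i,j}\big(\|\Delta_jv_i\|_2\|u_j\|_2+\|v_i\|_2\|\Delta_iu_j\|_2\big)\lesssim\sqrt n,\\ \sum_{i,j}|h_{ij}|&\lesssim\sqrt n\,\Big(\sum_{i\ne j}\|\Delta_jv_i\|_2\|\Delta_iu_j\|_2+\sum_i\|v_i\|_2\|u_i\|_2\Big)\lesssim\sqrt n.\end{aligned}$$
Since $S_{ij}=O(1/n)$, the claim follows.

(b) The $i$-th block of $(1-\mathsf A\mathsf A^*)\hat{\mathbf S}\mathsf Yu$ is
$$S_{ii}\Delta_i(\mathbf x_iu_i)+\sum_{j\ne i}\mathbf x_jS_{ij}\Delta_iu_j.$$
The sum is $\mathbf X$ applied to a vector. By (3) with $h=\|\mathbf X\|$, the squared norm of the block is $\lesssim n^{3/2}n^{-2}\big(\|u_i\|_2^2+\sum_j\|\Delta_iu_j\|_2^2\big)$. The total over $i$ is $\lesssim n^{-1/2}$.

(c) Since $\mathbb E_i\mathbf z_i=0$, applying $\Delta_i$ to the $i$-th entry of a vector does not change its image under $\mathsf A$. Hence
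$$\|\mathsf A\mathbf Su\|_2^2\le\sum_i\Big\|\sum_jS_{ij}\Delta_iu_j\Big\|_2^2\lesssim\frac1n\sum_{i,j}\|\Delta_iu_j\|_2^2\lesssim\frac1n.\qquad\square$$

Applying (a) to $\mathbf S^*\mathbf S$ shows that $\|\hat{\mathbf S}\mathsf V\|_\circ<\infty$ for every flat $\mathbf S$. The operators $\mathsf V^*\hat{\mathbf S}$ and $\hat{\mathbf S}\mathsf Y$ therefore have finite seminorm too, and so does
$$\mathbf K=\mathsf V^*\hat{\mathbf B}\mathsf V+\mathsf V^*\hat{\mathbf B}\mathsf A+\mathsf A^*\hat{\mathbf B}\mathsf Y.$$
By Lemma A.3, $\|\mathbf K\|$ is almost surely bounded and has bounded moments.

## B. Proof of Theorem 3.1

### B.1. The main estimate

We start from a candidate value $w$ of the Stieltjes transform, taken in the open set
$$\mathcal D=\{w\in\mathbb C\setminus\{0\}:1+w\beta_k\ne0\text{ for all }k\}.$$
Define
$$\mathbf S=\mathbf B(\mathbf I+w\mathbf B)^{-1},\qquad\mathbf N=w^{-1}\mathbf I+\mathbf P^\top\mathbf P\odot\mathbf S,$$
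$$\Phi(w)=1-\frac1w-c\sum_{k\in\mathbb Z}\frac{w\beta_k^2}{1+w\beta_k},\qquad\kappa(w)=\Big(c\sum_{k\in\mathbb Z}\Big|\frac{w\beta_k}{1+w\beta_k}\Big|^2\Big)^{1/2}.$$

By (1), $(\mathbf I+w\mathbf B)^{-1}$ is bounded for large $n$, locally uniformly in $w$. The rows and columns of $\mathbf S$, like those of $\mathbf B$, thus have norm $O(n^{-1/2})$. It follows that $\mathbf S=\mathbf B-w\mathbf B\mathbf S$ is flat. The matrices $\mathbf S$ and $\mathbf S^*\mathbf S=\mathbf S\mathbf S^*$ are circulant, so their diagonal entries equal their normalized traces. By (1) again,
$$pS_{ii}=1-\frac pn\sum_k\frac{wb_k^2}{1+wb_k}\to\Phi(w)+\frac1w,\qquad p|w|^2(\mathbf S^*\mathbf S)_{ii}\to\kappa(w)^2. \tag{6}$$

Set $z=\Phi(w)$ and $\kappa=\kappa(w)$. Parts (a) and (c) of Lemma A.4 give
$$\mathsf V^*\hat{\mathbf S}\mathsf V-z\mathbf I\approx\mathbf N,\qquad w\mathsf A\mathbf N\approx\mathsf A,\qquad w\mathbf N\mathsf A^*\approx\mathsf A^*. \tag{7}$$
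They also give $|w|^2\mathsf A\mathsf V^*\hat{\mathbf S}^*\hat{\mathbf S}\mathsf V\mathsf A^*\approx\kappa^2\mathsf A\mathsf A^*$. Since $\mathbf S$ is normal, this implies
$$\|w\hat{\mathbf S}\mathsf V\mathsf A^*\|_\circ\le\kappa,\qquad\|w\mathsf A\mathsf V^*\hat{\mathbf S}\|_\circ\le\kappa. \tag{8}$$

Call $w\in\mathcal D$ *admissible* if $\kappa(w)<1$ and $\|\mathbf N^{-1}\|=O(1)$.

**Proposition B.1.** *Let $w$ be admissible and $z=\Phi(w)$. There is a constant $C$ such that, for every test vector $u$ and $r=(\mathbf K-z\mathbf I)u$,*
$$\|\mathbf N\,\mathbb Eu-\mathbb Er\|\le C\|\mathsf Ar\|_2+o(1), \tag{9}$$
$$\|u\|_2\le C\|r\|_2+o(1). \tag{10}$$

*Proof.* Error terms are measured in $\|\cdot\|_2$. Introduce the test vectors
$$y=\hat{\mathbf B}\mathsf Yu,\qquad\xi=\mathsf Au+wy.$$
Then $(1+w\hat{\mathbf B})y=\hat{\mathbf B}(\mathsf Vu+\xi)$, that is, $y=\hat{\mathbf S}(\mathsf Vu+\xi)$. By (7),
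$$r=\mathsf A^*y+\mathsf V^*y-zu=\mathbf Nu+\mathsf A^*y+\mathsf V^*\hat{\mathbf S}\xi+o(1). \tag{11}$$
Apply $w\mathsf A$ to both sides. By (7) and Lemma A.4(b), the first two terms on the right become $\mathsf Au+wy=\xi$, up to $o(1)$. Thus
$$w\mathsf Ar=\xi+w\mathsf A\mathsf V^*\hat{\mathbf S}\xi+o(1).$$
By (8), $(1-\kappa)\|\xi\|_2\le|w|\,\|\mathsf Ar\|_2+o(1)$. Returning to (11),
$$\|\mathbf Nu+\mathsf A^*y-r\|_2\le C\|\mathsf Ar\|_2+o(1). \tag{12}$$
Since $\mathbb E[\mathsf A^*y]=0$, this proves (9).

Next let $u'=u+w\mathsf A^*y$. By (7), $\mathbf Nu'=\mathbf Nu+\mathsf A^*y+o(1)$, so (12) and admissibility give $\|u'\|_2\le C\|r\|_2+o(1)$. Moreover,
$$y+w\hat{\mathbf S}\mathsf V\mathsf A^*y=\hat{\mathbf S}(\mathsf Vu'+\xi).$$
By (8), $(1-\kappa)\|y\|_2\le C\|r\|_2+o(1)$. As $u=u'-w\mathsf A^*y$, we obtain (10). □

### B.2. From polynomials to the resolvent

**Proposition B.2.** *Let $w$ be admissible and $z=\Phi(w)$. Then $\limsup_n\|\mathbf Q(z)\|<\infty$ almost surely, and $\mathbf Q(z)\leftrightarrow\mathbf N^{-1}$.*

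*Proof.* We truncate a Neumann series. Fix $\rho>\|\mathbf K-z\mathbf I\|_\circ$ and an integer $k\ge1$, and set
$$\mathbf H=\mathbf I-\rho^{-2}(\mathbf K-\bar z\mathbf I)(\mathbf K-z\mathbf I),\qquad\mathbf G_k=\rho^{-2}(\mathbf K-\bar z\mathbf I)\sum_{j=0}^{k-1}\mathbf H^j.$$
Then $(\mathbf K-z\mathbf I)\mathbf G_k=\mathbf I-\mathbf H^k$. Below, $C$ denotes constants that do not depend on $k$.

*Truncation.* For a unit test vector, $\langle u,\mathbf Hu\rangle=1-\rho^{-2}\|(\mathbf K-z\mathbf I)u\|_2^2$. Hence (10) gives $\theta:=\|\mathbf H\|_\circ<1$. By Lemma A.3, $\limsup_n\|\mathbf H\|\le\theta$ almost surely. On this event, $\limsup_n\|\mathbf Q(z)\|^2\le\rho^{-2}(1-\theta)^{-1}$, and
$$\limsup_n\|\mathbf Q(z)-\mathbf G_k\|=\limsup_n\|\mathbf Q(z)\mathbf H^k\|\le C\theta^k.$$

*Mean.* Apply (9) to $u=\mathbf G_k\mathbf b$, where $\mathbf b$ is any sequence of deterministic unit vectors. Here $r=\mathbf b-\mathbf H^k\mathbf b$ and $\mathsf A\mathbf b=0$. So both $\|\mathsf Ar\|_2$ and $\|\mathbb Er-\mathbf b\|$ are at most $\theta^k+o(1)$, and
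$$\limsup_n\|\mathbb E\mathbf G_k-\mathbf N^{-1}\|\le C\theta^k.$$

*Fluctuations.* Let $f$ be $\mathbf a^*\mathbf G_k\mathbf b$ or $\frac1n\operatorname{tr}\mathbf W\mathbf G_k$, a polynomial of fixed degree in $\mathbf Z$. The derivative of $\mathbf K$ in a direction $\dot{\mathbf Z}$ is $(\mathbf X^\top\dot{\mathbf Z}+\dot{\mathbf Z}^\top\mathbf X)\odot\mathbf B$. Its Frobenius norm is at most $4\|\mathbf X\|\|\dot{\mathbf Z}\|_F/p$. Hence, for some constant $C_k$,
$$\|\nabla f\|\le C_k(1+\|\mathbf K\|)^{2k}\|\mathbf X\|/p.$$
Proposition A.2, (4) and the moment bounds on $\|\mathbf K\|$ give $\operatorname{Var}f=O(n^{-1/2})$. By Proposition A.1, $\mathbb E|f-\mathbb Ef|^6=O(n^{-3/2})$. This is summable, so $f-\mathbb Ef\to0$ almost surely.

Combine the three estimates and let $k\to\infty$. □

### B.3. Identification of the limit

For nonreal $w$, direct computation gives
$$\operatorname{Im}\Phi(w)=\frac{\operatorname{Im}w}{|w|^2}\big(1-\kappa(w)^2\big),\qquad\frac{\mathbf N-\mathbf N^*}{2\mathrm i}=-\operatorname{Im}w\,\Big(\frac{\mathbf I}{|w|^2}+\mathbf P^\top\mathbf P\odot\mathbf S^*\mathbf S\Big). \tag{13}$$
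An entrywise product of positive semidefinite matrices is positive semidefinite. Therefore
$$\|\mathbf N^{-1}\|\le|w|^2/|\operatorname{Im}w|. \tag{14}$$

**Proof of item 1.** Since $\kappa(w)\to0$ as $w\to0$, every $w$ in a small open upper half-disc $U$ centered at $0$ is admissible. By (13) and the open mapping theorem, $\Phi(U)$ is an open subset of the upper half-plane. For $w\in U$, the matrix
$$\mathbf N^{-1}-w\mathbf I=-w\mathbf N^{-1}(\mathbf P^\top\mathbf P\odot\mathbf S)$$
has bounded Frobenius norm. So Proposition B.2 gives $\frac1n\operatorname{tr}\mathbf Q(\Phi(w))\to w$ almost surely, simultaneously for all $w$ in a countable dense subset of $U$.

The empirical spectral distributions are almost surely tight, because $\|\mathbf K\|$ is bounded. The Stieltjes transform of any limit point is prescribed on a dense subset of $\Phi(U)$, and this determines the measure. The distributions thus converge almost surely to a deterministic $\mu$, and $\Phi(m(z))=z$ on that subset. By the identity theorem, complex conjugation and (13), every nonreal $z$ satisfies
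$$\Phi(m(z))=z,\qquad1-\kappa(m(z))^2=\frac{|m(z)|^2}{\int|t-z|^{-2}\,\mu(\mathrm dt)}>0. \tag{15}$$

Now let $z$ tend to a real point $z_0\notin\operatorname{supp}\mu$. We have $m(z_0)\ne0$, since otherwise $\Phi(m(z))$ would diverge. We also have $1+m(z_0)\beta_k\ne0$ for every $k$, since otherwise $\kappa(m(z))$ would diverge. So $m(z_0)\in\mathcal D$, and (15) holds at $z_0$ by continuity.

Finally, take $w=m(z)$. The expression under the limit in (2) equals $wpS_{ii}$, which tends to $1+zm(z)$ by (6) and (15).

**Proof of item 2.** For $w=m(z)$, we have $w\mathbf S=\mathbf F\boldsymbol\Lambda(z)\mathbf F^*$, so $\mathbf N^{-1}=\bar{\mathbf Q}(z)$. If $z$ is regular, then $w$ is admissible by (15), and Proposition B.2 applies.

**Proof of item 3.** Nonreal points are regular by (14). For real points, we make the dependence on $w$ explicit. The matrix $\mathbf S(w)-\mathbf S(w')=(w'-w)\mathbf S(w)\mathbf S(w')$ has entries $O(|w-w'|/n)$. Hence, locally in $\mathcal D$ and uniformly for large $n$,
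$$\|\mathbf N(w)-\mathbf N(w')\|\le C|w-w'|. \tag{16}$$

Let $z\notin\operatorname{supp}\mu$ be real. Suppose that, for some $\delta>0$, the event $\liminf_n\operatorname{dist}(z,\operatorname{sp}\mathbf K)>\delta$ has positive probability. Fix $\eta>0$ and apply item 2 at $z+\mathrm i\eta$, with $\mathbf a,\mathbf b$ the leading singular vectors of $\bar{\mathbf Q}(z+\mathrm i\eta)$. This gives
$$\limsup_n\|\mathbf N(m(z+\mathrm i\eta))^{-1}\|\le1/\delta.$$
If $\eta$ is small enough, (16) shows that the least singular value of $\mathbf N(m(z))$ is eventually at least $\delta/2$. So $z$ is regular. □

*Remark B.3* (The finite-$n$ equation). Without the limit, (2) reads $\Phi_n(w)=z$, where $\Phi_n(w)=pS_{ii}(w)-1/w$. The convergence $\Phi_n\to\Phi$ in (6) is locally uniform on $\mathcal D$. By Hurwitz's theorem, this equation has roots $m_n\to m(z)$. By (16), using $m_n$ in place of $m(z)$ changes $\bar{\mathbf Q}(z)$ by $o(1)$ in norm at every regular point.
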